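# Contested Words: Sharp Thresholds for Weakly Coupled Quantization Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network quantization game of Mani, Varshney, and Pentland with log-concave sources of bounded support, Gaussian communication noise of small standard deviation $\sigma$, and total communication frequency $O(\sigma)$ per agent. A word is *contested* if it falls near a cell boundary of a listener. The *load* is the height that such words add to her density there, relative to her own source. For every source shape and vocabulary size we find three exact thresholds on the load. The distributed Lloyd-Max algorithm converges on every network below the first, and can oscillate forever above it. The other two require links carrying contested words to be one-way. Approximate equilibria are found by a local iteration below the second, and are PPAD-hard to find above it. A pure Nash equilibrium exists below the third, and its existence is NP-hard to decide above it. For uniform sources and two words the thresholds are $1/2$, $\sqrt{3/2}-1$, and $\sqrt2-1$. With a two-way link, two agents can lack a pure equilibrium at arbitrarily small load.

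*"Language moves down time in a current of its own making."* — E. Sapir, *Language* (1921)

## I. Introduction

A speaker's word sometimes lands between two words of her listener. The listener must choose how to translate it, and the choice alters her own vocabulary. If the foreign word drifts slightly upward, she files it under her upper word. Her upper cell then gains a low member and her lower cell loses a high one, so both of her words move *down*. A contested word thus reverses the direction of linguistic change, and a loop of such reversals may have nowhere to rest.

Mani, Varshney, and Pentland [1], [2] introduced a game in which each agent of a network designs a quantizer for a mixture of her own source and her neighbors' words. Their existence result assumes that all observed mixtures are log-concave. Their further results assume that words stay away from the cell boundaries of neighbors. They prove convergence of a distributed Lloyd-Max algorithm on acyclic networks, and observe it numerically on a loopy one. Here we ask how far the existence and convergence results extend once these three restrictions are lifted.

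We answer this in the regime where communication is weak and comparable to the noise. Let $L$ be the Jacobian of the classical Lloyd iteration at the optimal quantizer of a source, and let $\lambda$ be its spectral radius. Let $\kappa_*\in(1,1/\lambda)$ solve
$$(\kappa_*-1)\,\|(I-\kappa_*L)^{-1}L\mathbf 1\|_\infty=1. \tag{1}$$
For log-concave sources of bounded support and small Gaussian noise, we prove the following.

| Load threshold | Below it, on all networks | Above it, in the worst case |
|---|---|---|
| $\beta_E=\lambda^{-1/2}-1$ | A pure Nash equilibrium exists | None exists, and deciding existence is NP-hard |
| $\beta_C=\sqrt{\kappa_*}-1$ | A local iteration finds an approximate equilibrium | Finding one is PPAD-hard |
| $\beta_L=\kappa_*-1$ | Distributed Lloyd-Max converges from the initialization of [1] | It oscillates forever |

The first two rows assume that contested links are one-way, and we show that this cannot be dropped. The converses hold for every source shape and use only shifted and rescaled copies of it. The separation assumption of [1] corresponds to load zero. Our counterexamples have observed mixtures that are not log-concave, so they do not contradict [1]. They do show that the algorithm can converge in a game with no pure equilibrium.

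For one sender and one receiver, equilibrium quantizers were characterized in [3], and informative equilibria can disappear under a large bias [4]. Lloyd iterations converge for suitable log-concave sources, both classically [5] and in biased signaling games [6]. Quantized signaling also arises in opinion networks [7]. Category boundaries fluctuate forever in the exemplar model of [8], but there the cause is sampling, whereas our dynamics are deterministic. We know of no earlier nonexistence, nonconvergence, or hardness result for the game of [1].

Several of our tools are borrowed. Directed cycles are a familiar obstruction to pure equilibria [9], and inverting gadgets give NP- and PPAD-hardness for directed public goods games [10]. We reduce from the Pure-Circuit problem [11], and use weighted sup-norm contractions [12] and Krasnosel'skii's sublinearity argument [13]. The new steps are the reduction of the quantization game to an explicit limit, the exact bounds on the response to contested words, and the constructions that attain those bounds.

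## II. Problem Statement

There are $N$ agents and a stochastic communication matrix $P$. Agent $i$ has a source density $p_i$ on $[0,1]$. She chooses a regular quantizer $q_i$ with words $y_i^1,\dots,y_i^M$ and boundaries $a_i^1,\dots,a_i^{M-1}$ in $[0,1]$: cells are intervals, and each contains its word. Here $M\ge2$ is fixed, and shorter vocabularies are padded with empty cells.

Her true and observed signals $(X_i,\hat X_i)$ are defined recursively. With probability $P_{ii}$, both equal a draw from $p_i$. With probability $P_{ij}$,
$$(X_i,\hat X_i)=(X_j,\;q_j(\hat X_j)+\eta)$$
for a fresh draw of $(X_j,\hat X_j)$ and independent noise $\eta$. The noise in [1] has bounded support. We take $\eta\sim\mathcal N(0,\sigma^2)$ and extend the outer cells by setting $a_i^0=-\infty$ and $a_i^M=\infty$. The loss is
$$\Delta_i(\mathbf q)=\mathbb E\big[(X_i-q_i(\hat X_i))^2\big].$$

A profile is a *$c$-equilibrium* if no agent can lower her loss by more than $c\sigma^2$. This is the scale of the strategic effects below. A Nash equilibrium is a $0$-equilibrium, and all equilibria in this paper are pure. We write $f,F$ for the standard normal density and distribution function, and $G=F-\tfrac12$. Inequalities and absolute values of vectors are entrywise.

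**Assumption 1.** A constant $\Lambda$ and a finite list of *shapes* are fixed, each shape being a log-concave density of bounded support. Every $p_i$ is a shape, shifted and rescaled by a factor of at least $1/\Lambda$. Moreover, $1-P_{ii}\le\Lambda\sigma$.

Constants, and the meaning of "small $\sigma$", may depend on the shapes, $M$, and $\Lambda$. They never depend on $N$ or on the network.

A log-concave density has a unique optimal $M$-level quantizer [14], [15]. Call it $q_i^\circ$, the *isolated optimum*. It has words $y_i^{\circ k}$, boundaries $a_i^{\circ l}$, and cell masses $m_i^k$. Dropping the index $i$, put $h^l=(y^{\circ,l+1}-y^{\circ l})/2$ and $b^l=4p(a^{\circ l})h^l$. Define
$$(Au)^l=\frac{u^l+u^{l+1}}2,\qquad U_{kl}=\frac{p(a^{\circ l})h^l}{m^k}\,\mathbb 1\{k\in\{l,l+1\}\},\qquad L=UA.$$
These matrices depend only on the shape. With $D=\operatorname{diag}(m)$ we have $2DU=A^\top\operatorname{diag}(b)$, so $DL$ is symmetric. Also $L\mathbf 1=U\mathbf 1$.

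The spectral radius $\lambda$ of $L$ is less than one. Indeed, if a cell with centroid $y$ and mass $m$ meets the support in $[\alpha,\alpha']$, integration by parts gives
$$p(\alpha')(\alpha'-y)+p(\alpha)(y-\alpha)=m+\int_\alpha^{\alpha'}(x-y)(\log p)'\,p\,dx\le m,$$
since $(\log p)'$ is nonincreasing. So the row sums of the irreducible matrix $L\ge0$ are at most one. The first is strictly smaller, because either the omitted term $p(\alpha+)(y-\alpha)$ is positive or $(\log p)'$ is nonconstant on that cell.

By the Neumann series, the left side of (1) increases from $0$ to $\infty$ as its argument ranges over $[1,1/\lambda)$. Hence $\kappa_*$ and the thresholds $\beta_E,\beta_C,\beta_L$ are well defined for each shape.

**Definition 1.** The word $e=(j,k)$ *contests* boundary $l$ of agent $i\ne j$ if $P_{ij}>0$ and $|y_j^{\circ k}-a_i^{\circ l}|\le\sqrt\sigma$. Let $\mathcal C_i^l$ be the set of such words. The *weight* of $e$ and the *load* of $i$ are
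$$\omega_e=\frac{P_{ij}m_j^k}{\sigma\,p_i(a_i^{\circ l})},\qquad \beta_i=f(0)\max_l\sum_{e\in\mathcal C_i^l}\omega_e .$$

Thus $f(0)\omega_e$ is the height of the bump that $e$ adds to the observed density, divided by the physical density.

**Assumption 2.** Contested links are one-way: if a word of $j$ contests a boundary of $i$, then $P_{ji}=0$.

This permits two-way uncontested links and all longer cycles. It is not needed for the convergence theorem.

## III. Main Results

Assumption 1 is in force throughout, and $\sigma$ is small. We first reduce the game to an explicit limit. Write
$$y_i=y_i^\circ+\sigma u_i,\qquad a_i=a_i^\circ+\sigma v_i,\qquad w_i=(u_i,v_i),\qquad B=[-R,R]^{2M-1}.$$

**Lemma 1.** *Let $R$ be a sufficiently large constant. In every $1$-equilibrium, all $w_i\in\frac12B$. If $w_j\in B$ for all $j\ne i$, then every $w_i\notin\frac12B$ is worse for $i$ than $w_i=0$.*

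*Proof.* Let $d_j=\sigma\|w_j\|_\infty$. Both claims follow from
$$\Delta_i(\mathbf q)-\Delta_i(q_i^\circ,\mathbf q_{-i})\ge c_1d_i^2-C_1\sigma\big(\max\nolimits_jd_j+\sigma\big), \tag{2}$$
the first by applying it to the agent with the largest $d_i$. To prove (2), classify signals by the number of hops they have made.

For no hops, the second-order Taylor term of the physical distortion at $q_i^\circ$ is $\sigma^2$ times
$$\sum_km^k(u^k)^2+\sum_lb^l\big[\tfrac12(v^l)^2-v^lt^l\big]=u^\top D(I-L)u+\tfrac12\sum_lb^l(v^l-t^l)^2, \tag{3}$$
where $t=Au$. This is positive definite. Uniqueness of $q_i^\circ$ and compactness give the term $c_1d_i^2$.

For one hop from $j$, condition on her cell. Let $x$ be its physical centroid and $V$ the received value, so $\mathbb E|x-V|=O(d_j+\sigma)$. The change in loss is the expectation of
$$(V-q_i(V))^2-(V-q_i^\circ(V))^2+2(x-V)(q_i^\circ(V)-q_i(V)).$$
The difference of squares is $O((1+|V|)d_i)$, because adjacent squared errors agree at each boundary of $q_i^\circ$. One-hop signals have total probability $O(\sigma)$.

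All other signals have probability $O(\sigma^2)$ and loss at most one. ∎

For $e=(j,k)\in\mathcal C_i^l$, let $z_e=(y_j^k-a_i^{\circ l})/\sigma$. Define the *pull* on agent $i$ by
$$g^k=\frac1{\sigma m_i^k}\sum_{j\ne i}\sum_nP_{ij}m_j^n\,\iota_{jn}^k\,(y_j^{\circ n}-y_i^{\circ k})=O(1).$$
Here $\iota_{jn}^k$ is $1$ for an uncontested word in cell $k$, is $\frac12$ for a word contesting a boundary of that cell, and is $0$ otherwise. With $t=Au$, her *limit loss* is
$$E_i(w;z)=\sum_km^k(u^k-g^k)^2+\sum_lb^l\Big[\tfrac12(v^l)^2-v^lt^l+\sum_{e\in\mathcal C_i^l}\omega_eG(v^l-z_e)(z_e-t^l)\Big]. \tag{4}$$

Let $\pi_j^k$ be the probability that $j$ uses word $k$. The *bias* of that word is
$$r_j^k=\big(\mathbb E[X_j\mid j\text{ uses word }k]-y_j^k\big)/\sigma.$$
A bound "in $C^2$" covers a function, its gradient, and the Lipschitz constant of its gradient.

**Lemma 2.** *Let Assumption 2 hold. Fix $\bar{\mathbf w}\in B^N$ and evaluate $z,\pi,r$ there. Then $\pi=m+O(\sigma)$ and $r=O(1)$. As a function of $w_i\in B$,*
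$$\sigma^{-2}\Delta_i(w_i,\bar{\mathbf w}_{-i})=\mathrm{const}+E_i(w_i;z)+\sum_lb^l\sum_{e\in\mathcal C_i^l}\omega_er_eG(v^l-z_e)+O(\sqrt\sigma) \tag{5}$$
*in $C^2$. At $w_i=\bar w_i$,*
$$\partial(\sigma^{-2}\Delta_i)/\partial u^k=-2\pi_i^kr_i^k+O(\sigma). \tag{6}$$

*Proof.* For $s=0,1,2$, let $\mu_j^{k,s}=\mathbb E[X_j^s\,\mathbb 1\{j\text{ uses word }k\}]$. Then
$$\mu_j^{k,s}=P_{jj}\int_{a_j^{k-1}}^{a_j^k}x^sp_j\,dx+\sum_{j'\ne j}\sum_nP_{jj'}\Pi_{jj'}^{kn}\mu_{j'}^{n,s}, \tag{7}$$
where
$$\Pi_{jj'}^{kn}=F\big((a_j^k-y_{j'}^n)/\sigma\big)-F\big((a_j^{k-1}-y_{j'}^n)/\sigma\big).$$
View these as functions of $w_i$. Each $\Pi$ is $O(1)$ in $C^2$, so the linear operator in (7) has norm $O(\sigma)$. Hence every $\mu$ is within $O(\sigma)$ of its isolated value in $C^2$. This gives the bounds on $\pi$ and $r$.

Now let $j\ne i$ and $P_{ij}>0$. The integral in (7) does not depend on $w_i$, and neither does $\Pi_{jj'}$ for $j'\neq i$. By Assumption 2, either $P_{ji}=0$ or $\Pi_{ji}$ is constant up to exponentially small terms. So $\mu_j$ is constant up to $O(\sigma^2)$ in $C^2$.

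The loss $\Delta_i$ is affine in these $\mu_j$, with coefficients of total size $O(\sigma)$. Freezing them at $\bar{\mathbf w}$ therefore changes $\Delta_i$ by $O(\sigma^3)$ in $C^2$. Up to a constant, the frozen loss is
$$P_{ii}\int(x-q_i(x))^2p_i\,dx+\sum_{j\ne i}\sum_{n,k}P_{ij}\pi_j^n\,\Pi_{ij}^{kn}\,(x_j^n-y_i^k)^2,\qquad x_j^n=y_j^n+\sigma r_j^n.$$
Its derivative in $y_i^k$ at $\bar w_i$ is exactly $-2\sigma\pi_i^kr_i^k$, which proves (6).

Divide by $\sigma^2$. The physical term is a constant plus (3) plus $O(\sigma)$, since $p_i$ is Lipschitz near the boundaries. An uncontested word stays in one cell, up to exponentially small terms, and supplies its share of $-2m^kg^ku^k$. For a word $e$ contesting boundary $l$, with $x=x_j^n$, the sum over $k$ is, to the same accuracy,
$$\tfrac12\big[(x-y^l)^2+(x-y^{l+1})^2\big]+2\sigma(y^{l+1}-y^l)\,G(v^l-z_e)(z_e+r_e-t^l).$$
The first part supplies the half shares in $g$. The second gives the $G$ terms of (4) and (5), with error $O(\omega_e\sigma(1+|z_e|))=O(\omega_e\sqrt\sigma)$. The errors sum uniformly because $\sum_{j\ne i}P_{ij}\le\Lambda\sigma$. ∎

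**Corollary 1.** *Under Assumption 2, in a $c$-equilibrium with $c\le1$, each $E_i(w_i;z)$ is within $O(\sqrt c+\sqrt\sigma)$ of its minimum over $B$.*

*Proof.* We have $w_i\in\frac12B$, and $\sigma^{-2}\Delta_i$ has bounded second derivatives, so its gradient is $O(\sqrt c)$. By (6), all biases are $O(\sqrt c+\sigma)$. Apply (5). ∎

Next we optimize one boundary. This is where the square roots in $\beta_E$ and $\beta_C$ come from.

**Lemma 3.** *Let $f(0)\sum_e\omega_e\le\beta$. The bracket in (4), as a function of $v$, has a unique minimizer $v(t;z)$. It exceeds its minimum by at least $(v-v(t;z))^2/(2+2\beta)$. Put*
$$\Phi(t;z)=v(t;z)+\sum_e\omega_eG(v(t;z)-z_e).$$
*Then $v(t;z)-t=O(\beta)$ and $0<\partial_tv\le1+\beta$. With $\kappa=(1+\beta)^2$,*
$$\Phi-t=O(\beta),\qquad0<\partial_t\Phi\le\kappa,\qquad\sum_e|\partial_{z_e}\Phi|\le\kappa-1. \tag{8}$$

*Proof.* Put
$$x_e=z_e-v,\quad \alpha_e=\omega_ef(x_e),\quad S=1+\sum\alpha_e,\quad s=\frac{\sum\alpha_ex_e}S,\quad V=\sum\alpha_ex_e^2-Ss^2.$$
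Then $1\le S\le1+\beta$ and $s=O(\beta)$. Cauchy–Schwarz gives $S^2s^2\le(S-1)\sum\alpha_ex_e^2$, whence $V\ge s^2$.

The derivative of the bracket is $S(v+s-t)$, and
$$\frac{d(v+s)}{dv}=\frac{1+V}S\ge\frac1{1+\beta}.$$
This proves the claims about $v(t;z)$ and the first bound in (8). Implicit differentiation gives
$$\partial_t\Phi=\frac{S^2}{1+V},\qquad\partial_{z_e}\Phi=-\alpha_e\Big(1+S\,\frac{1-x_e^2+x_es}{1+V}\Big).$$
For all $x$ we have $-\frac54x^2-s^2\le1-x^2+xs\le1+s^2$ and $\frac54x^2\exp(-x^2/2)<1$. So $f(x)|1-x^2+xs|\le f(0)(1+V)$. Therefore $|\partial_{z_e}\Phi|\le f(0)\omega_e(2+\beta)$, and these bounds sum to at most $\kappa-1$. ∎

Let $\bar E_i(u)=\min_vE_i$, and apply $\Phi$ boundary by boundary. The envelope theorem gives
$$\nabla\bar E_i=2D\,(u-T_i(u;z)),\qquad T_i(u;z)=g+U\Phi(Au;z). \tag{9}$$
Since $T_i(u;z)=Lu+O(1)$, minimizers exist and are bounded independently of $z$ and $R$. We fix $R$ so that all minimizers of every $E_i$ lie in $\frac12B$.

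By (8), $\nabla^2\bar E_i\succeq2(1-\kappa\lambda)D$. If $\kappa\lambda<1$, Lemma 3 then gives a unique minimizer $w^*$ and a constant $c_0>0$ with
$$E_i(w;z)-E_i(w^*;z)\ge c_0\|w-w^*\|^2\quad\text{on }B. \tag{10}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $\zeta>0$. For small $\sigma$, every network with $\beta_i\le\beta_E(p_i)-\zeta$ for all $i$ has a Nash equilibrium.*

*Proof.* Inequality (10) holds uniformly, and $E_i$ has bounded third derivatives on $B$. So any function close enough to $E_i$ in $C^2$ has all its minimizers on $B$ near $w^*$, where it is strictly convex. It therefore has exactly one minimizer.

The bias term in (5) need not be small away from equilibrium, so we truncate it. Let $\tilde r_e$ be $r_e$ clipped to $[-\sqrt\sigma,\sqrt\sigma]$. Given $\bar{\mathbf w}\in B^N$, let agent $i$ minimize
$$\sigma^{-2}\Delta_i(w_i,\bar{\mathbf w}_{-i})-\sum_lb^l\sum_{e\in\mathcal C_i^l}\omega_e(r_e-\tilde r_e)G(v^l-z_e)$$
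over $B$. By (5), this is a constant plus $E_i+O(\sqrt\sigma)$ in $C^2$. The minimizer is thus unique, interior, and continuous in $\bar{\mathbf w}$. Brouwer's theorem gives a fixed point.

The subtracted term does not involve $u$. At the fixed point, (6) therefore gives $r=O(\sigma)$, so the truncation is inactive. Each agent minimizes her true loss over $B$, and by Lemma 1 over all regular quantizers. ∎

At smaller loads the same map $T_i$ gives an algorithm.

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $\zeta,c\in(0,1)$. Suppose $\beta_i\le\beta_C(p_i)-\zeta$ for all $i$. Iterate $u_i\leftarrow T_i(u_i;z)$ simultaneously from $u=0$, and finally set $v_i=v(Au_i;z)$. For small $\sigma$, this gives a $c$-equilibrium after $O(\log(2/c))$ rounds, independently of $N$.*

*Proof.* Let $\kappa_i=(1+\beta_C(p_i)-\zeta)^2<\kappa_*(p_i)$. By (1), there is $\zeta'>0$ such that
$$\nu_i:=(I-\kappa_iL_i)^{-1}\big((\kappa_i-1)L_i\mathbf 1+\zeta'\mathbf 1\big)\le\mathbf 1$$
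for every $i$. If each $u_j$ changes by at most $\nu_j$, then each $z_e$ changes by at most one. By (8), $T_i$ changes by at most
$$\kappa_iL_i\nu_i+(\kappa_i-1)L_i\mathbf 1=\nu_i-\zeta'\mathbf 1\le(1-\zeta')\nu_i. \tag{11}$$
This bound scales linearly, so the iteration contracts the norm $\max_{i,k}|u_i^k|/\nu_i^k$.

After $O(\log(1/c'))$ rounds, each $w_i$ is within $c'$ of the minimizer of $E_i(\cdot;z)$. Comparing the $u$-derivative of (5) with (6) gives $r=O(c'+\sqrt\sigma)$. By (5) and Lemma 1, the profile is an $O(c'+\sqrt\sigma)$-equilibrium. Take $c'$ to be a small multiple of $c$. ∎

### A. Myopic Dynamics on Loopy Networks

In the distributed algorithm of [1], agent $j$ maintains words $y_j$ and their frequencies $\hat\pi_j$, initially $y_j^\circ$ and $m_j$. A *Lloyd step* of agent $i$ forms the density
$$P_{ii}\,p_i(x)+\sum_{j\ne i}\sum_kP_{ij}\hat\pi_j^k\,\sigma^{-1}f\big((x-y_j^k)/\sigma\big).$$
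It replaces $(y_i,\hat\pi_i)$ by the centroids and masses of the nearest-neighbor cells of $y_i$. In the *cyclic* version, agents $1,\dots,N$ take turns running Lloyd steps to convergence.

**Theorem 3.** *Let Assumption 1 hold and fix $\zeta>0$. Suppose $\beta_i\le\beta_L(p_i)-\zeta$ for all $i$. For small $\sigma$, the algorithm converges from the isolated optima under every schedule in which each agent moves infinitely often, including the cyclic one. The limit does not depend on the schedule.*

*Proof.* Put $\rho_j=(\hat\pi_j-m_j)/\sqrt\sigma$ and
$$\hat\Phi(t;z)=t+\sum_e\omega_eG(t-z_e),\qquad\hat T_i(u;z)=g+U\hat\Phi(Au;z).$$
The function $\hat\Phi$ satisfies (8) with $\kappa=1+\beta$.

The boundaries are at $a^\circ+\sigma t$, where $t=Au$, and cell $k$ has mass $m^k+O(\sigma)$. Consider its first moment about $y^{\circ k}$, divided by $\sigma m^k$. The physical source contributes $(Ut)^k$, and uncontested words contribute their share of $g^k$. A contested word sends a fraction $\frac12+G(t^l-z_e)$ of its mass to the lower cell and the rest to the upper cell. It lies at distance $h^l+O(\sqrt\sigma)$ from both words. Hence a Lloyd step is
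$$u_i\leftarrow\hat T_i(u_i;z)+O(\sqrt\sigma),\qquad\rho_i\leftarrow O(\sqrt\sigma). \tag{12}$$
On any fixed bounded set of $(u,\rho)$, the errors also have sup-norm Lipschitz constants $O(\sqrt\sigma)$.

Use (11) with $\kappa_i=1+\beta_L(p_i)-\zeta$, giving the coordinates of $\rho$ weight one. Since $\hat T_i=O(1)$ at the origin, the joint map (12) preserves a large ball and is a contraction there. No step increases the distance to its fixed point. That distance shrinks by a fixed factor each time all agents have moved. ∎

### B. Sharpness of the Thresholds

We now fix one shape and build circuits from it. We treat $(\Phi,\ \kappa=(1+\beta)^2)$ and $(\hat\Phi,\ \kappa=1+\beta)$ together, calling them the *strategic* and *myopic* cases.

Let $u^\flat=(I-L)^{-1}g$. Call $y^\circ+\sigma u^\flat$ the *rest words* and $a^\circ+\sigma Au^\flat$ the *rest boundaries*. Measure $u$ from $u^\flat$, and measure $v,z$ from $Au^\flat$. This replaces $g$ by zero in $E,T,\hat T$, up to an additive constant in $E$. We use these coordinates from now on.

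For a single word of weight $\omega$, the response is $t+\psi(t-z)$ with $\psi$ odd. In the myopic case $\psi=\omega G$. In the strategic case, Lemma 3 gives $x=v/(1+\omega f(v))$ for $v=v(x;0)$, so
$$1+\psi(x)/x=\big(1+\omega f(v)\big)\big(1+\omega G(v)/v\big).$$
In both cases $\psi$ is bounded, $\psi'(0)=\kappa-1$, and $x+\psi(x)$ is increasing. For $x>0$, the ratio $\psi(x)/x$ is decreasing and $\psi(x)\ge\omega G(x)$.

A *repeater* is an agent each of whose boundaries is contested by exactly one word, all with the same weight. Her map is
$$T(u)=Lu+U\psi(Au-z).$$
Its fixed points satisfy
$$u=H\psi(Au-z),\qquad H=(I-L)^{-1}U. \tag{13}$$
All entries of $H$ are positive, and $\|u\|_\infty\le K$ for a constant $K$ independent of $z$.

**Lemma 4.** *A repeater has the following properties, and their mirror images under $(u,z)\mapsto(-u,-z)$.*

*(a) In the strategic case, if $z<0$, then $E$ has a unique minimizer. There $u>0$ and the Hessian is positive definite.*

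*(b) In the strategic case with $\kappa\lambda>1$, there is $\delta>0$ such that, for all $z\le0$, every minimizer has $|u|\ge2\delta\mathbf 1$.*

*(c) In either case with $\kappa_*<\kappa<1/\lambda$, the fixed point is unique. There are $k_*$, $\Gamma>1$, and $\delta>0$ such that $z\le-s\mathbf 1$ with $s>0$ implies $u^{k_*}\ge\min(\Gamma s,2\delta)$.*

*Proof.* (a) Up to a constant,
$$\bar E(u)=u^\top D(I-L)u-\sum_lb^l\,\Psi\big((Au)^l-z^l\big),\qquad\Psi'=\psi.$$
The function $\Psi$ is even and strictly increasing on $[0,\infty)$, and $D(I-L)$ has nonpositive off-diagonal entries. So $\bar E(|u|)\le\bar E(u)$ when $z\le0$. The inequality is strict if $z<0$ and $u$ has a negative entry. For $z<0$, minimizers are therefore nonnegative, and positive by (13).

The map $T$ is monotone. Since $\psi(x)/x$ decreases, $T(\theta u)>\theta T(u)$ for $u>0$ and $0<\theta<1$. Suppose positive fixed points $u,u'$ had $\theta=\min_ku'^k/u^k<1$. Then $u'\ge T(\theta u)>\theta u$, a contradiction. This proves uniqueness.

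The inequality $\psi'(x)\le\psi(x)/x$ also gives $T'(u)u<u$. So the nonnegative matrix $T'(u)$ has spectral radius below one, and $\nabla^2\bar E=2D(I-T'(u))\succ0$. By Lemma 3, the same holds for $\nabla^2E$.

(b) If $u$ is a minimizer, so is $|u|$. If it had a zero entry, (13) would force $u=0$ and $z=0$. But then $\nabla^2\bar E=2D(I-\kappa L)$ has a negative eigenvalue. Compactness gives a uniform bound for $-\mathbf 1\le z\le0$. If some $z^l<-1$, use (13) for $|u|$ together with $\psi\ge\omega G(1)$ on $[1,\infty)$.

(c) Since $0\le T'\le\kappa L$, the map $T$ contracts the sup norm weighted by the Perron vector of $L$. Choose $\kappa'\in(\kappa_*,\kappa)$ and put $\nu=(\kappa'-1)(I-\kappa'L)^{-1}L\mathbf 1$. Its largest entry $\Gamma=\nu^{k_*}$ exceeds one.

For some $x_0>0$ we have $\psi(x)\ge(\kappa'-1)\min(x,x_0)$ on $[0,\infty)$. Choose $s_0>0$ with $s_0(A\nu+\mathbf 1)\le x_0\mathbf 1$. If $s\le s_0$, $z\le-s\mathbf 1$, and $u\ge s\nu$, then
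$$T(u)\ge sL\nu+s(\kappa'-1)U(A\nu+\mathbf 1)=s\nu.$$
So the fixed point is at least $s\nu$. Take $2\delta=\Gamma s_0$. ∎

We use the following theorem [11, Theorem 2.1]. A Pure-Circuit instance consists of gates on triples of distinct nodes, each node being the output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ subject to these rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

**Theorem 4.** *Fix a shape $p$, a vocabulary size $M\ge2$, and $\beta>0$. In each case below there are $\Lambda,c>0$ such that the conclusion holds for every sufficiently small rational $\sigma$. The networks satisfy Assumptions 1 and 2, use only the shape $p$, and have all loads at most $\beta$. Their sources and link frequencies come from a finite list independent of $N$.*

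*(a) If $\beta>\beta_E(p)$, it is NP-hard to distinguish networks with a Nash equilibrium from networks with no $c$-equilibrium.*

*(b) If $\beta>\beta_C(p)$, it is PPAD-hard to find a $c$-equilibrium, even among networks that have a Nash equilibrium.*

*(c) If $\beta>\beta_L(p)$, there is a network on which the cyclic Lloyd-Max algorithm, started from the isolated optima, does not converge. One word is alternately at least $\frac12+c\sigma$ and at most $\frac12-c\sigma$.*

*Proof.* Use the strategic case for (a) and (b), and the myopic case for (c). Fix a repeater load at most $\beta$ with $\kappa_*<\kappa<1/\lambda$. For (a) we also use repeaters of load $\beta$. Choose $K$ and a rational $\delta$ valid in Lemma 4 for the loads in use. A repeater's *output* is $u^{k_*}$.

*Step 1: Sensors.* A *sensor* has only her first boundary contested. It is contested by one or two words of small weight $\omega$, at $z_e=x_e-\theta$, where the $x_e$ are her inputs. Her unique fixed point is a scalar $\xi$ times the first column of $H$.

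As $\omega\to0$, we have $t,v=O(\omega)$. In the strategic case, $v-t=\omega\sum_ef(v-z_e)(t-z_e)$. Hence, uniformly in the inputs,
$$\xi/\omega\to\sum_e\chi(\theta-x_e),$$
where $\chi(x)=G(x)+xf(x)$ in the strategic case and $\chi=G$ in the myopic case. We use three kinds of sensor.

| Kind | On set | Off set |
|---|---|---|
| One input, $\theta=\delta/2$ | $x\ge\delta$ | $x\le0$ |
| One input, $\theta=-\delta/2$ | $x\ge0$ | $x\le-\delta$ |
| Two inputs in $[-K-1,K+1]$, strategic case | $\max(x_1,x_2)\ge\delta$ | $\max(x_1,x_2)\le-\delta$ |

For small $\omega$, some number $\xi_0$ separates the values of $\xi$ on the two sets with a positive margin. For one input, take $\xi_0=0$.

For two inputs, let $\tau=\chi-\frac12$. It is positive and decreasing on $(\sqrt2,\infty)$, and $\tau(x)\sim xf(x)$. So we may choose $\theta>K+3$ with $\tau(\theta-\delta)>2\tau(\theta+\delta)$. The sum $\sum_e\tau(\theta-x_e)$ is at least the left side on the on set, and at most the right side on the off set.

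A sensor's output through word $k$ is $(\xi-\xi_0)H_{k1}$, that is, her coordinate $u^k$ minus a fixed offset.

*Step 2: Modules.* A *module* is a complete $(M-1)$-ary tree with at least two levels of repeaters, directed toward its root. Its leaves are sensors of one kind, all with the same inputs. Each boundary of a repeater receives, as $z^l$, the output of one child.

By Lemma 4(c), each level reverses the sign and multiplies the guaranteed margin by $\Gamma$, until that margin reaches $2\delta$. For a large constant depth, the root's output is thus at least $2\delta$ on the on set and at most $-2\delta$ on the off set. Adding a level gives the inverted module. The output always lies in $[-K,K]$.

For (a), we give the root load $\beta$. These properties persist by Lemma 4(a) and (b). Moreover, for *arbitrary* inputs the outputs at each level below the root share a sign or all vanish. By Lemma 4(b), the root's output then always has magnitude at least $2\delta$.

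*Step 3: Placing the sources.* We first lay out each module type while ignoring terms of order $\sigma$. Give each repeater a scale. Put word $k_*$ of the root at $\frac12$, and word $k_*$ of every other repeater on the boundary that she is to contest.

A sensor needs her first boundary at $\frac12$ and one of her first two words on her target boundary. This determines her location and scale. Her scale is the absolute value of a linear form in the scales on her path to the root. That form has at least two nonzero coefficients, since an agent's words differ from her boundaries.

Any module can now listen to the root of any module. On any link, an unintended coincidence of a word and a boundary would force the ratio of the two scales into a fixed finite set. There are finitely many module types, so generic repeater scales avoid all such coincidences and make all sensor scales positive. Shrink the layout about $\frac12$ until all supports lie in $(0,1)$.

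For a link intended to have weight $\omega$, set $P_{ij}=\sigma\omega\,p_i(a_i^{\circ l})/m_j^k$. Assumption 1 holds for some $\Lambda$. Assumption 2 holds because there are no cycles of length two.

Changing locations and scales by $O(\sigma)$ changes each pull by $O(\sigma)$, which the remainders in (5) and (12) absorb. We therefore compute rest positions using the pulls of the unperturbed layout. Working outward from the root, shift each repeater so that her rest word $k_*$ lies exactly at $\frac12$ or on her listener's rest boundary. Shift and rescale each sensor to realize $\theta$ and the output offset. Finitely many sources result, and the limit equations are exactly those of Steps 1 and 2.

*Step 4: Passing to the game.* In the strategic case, Corollary 1 says that in a $c$-equilibrium every agent minimizes her limit loss up to an error that vanishes as $c,\sigma\to0$. Each module has boundedly many variables, all bounded, and the on and off sets are closed.

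By compactness, the following holds for small $c$ and $\sigma$, regardless of how many modules there are. Every module's output lies in $[-K-1,K+1]$, and the conclusions of Step 2 hold with $\delta$ in place of $2\delta$. Read an output as $1$ if it is at least $\delta$, as $0$ if it is at most $-\delta$, and as $\bot$ otherwise.

*Proof of (b).* An inverted two-input module is a NOR gate. The two noninverted one-input modules, given the same input, form a PURIFY gate. So every $c$-equilibrium solves the given Pure-Circuit instance, and the network has linear size. All loads are below $\beta_E$, so Theorem 1 supplies a Nash equilibrium.

*Proof of (a).* Now no output is $\bot$, so modules implement Boolean NOR and NOT exactly. Given a circuit made of these gates, represent each free input by two NOT modules feeding each other. If $o$ is the circuit's output, add
$$x_1=\mathrm{NOR}(o,x_3),\qquad x_2=\mathrm{NOT}(x_1),\qquad x_3=\mathrm{NOT}(x_2).$$
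These equations are solvable exactly when $o=1$. An unsatisfiable circuit therefore gives a network with no $c$-equilibrium.

A satisfying assignment predicts the sign of every agent's output. Let $\mathcal W\subset B^N$ be the box on which all outputs have these signs, roots have magnitude in $[\delta,K+1]$, and other agents at height $n$ have magnitude at least $\epsilon_n$. Take $\epsilon_0$ to be half the smallest sensor output margin. By Lemma 4(a) and compactness, choose $\epsilon_{n+1}>0$ so that the minimizers at height $n+1$ have output magnitude at least $2\epsilon_{n+1}$.

On $\mathcal W$, every limit loss has a unique minimizer with positive definite Hessian, and that minimizer satisfies its constraints with slack. By compactness, (10) holds uniformly. The truncated best response of Theorem 1 thus maps $\mathcal W$ continuously into itself, and that proof yields an exact Nash equilibrium.

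*Proof of (c).* Feed an inverted one-input module to itself, and number the agents from the sensors to the root. Use the same depth and layout for $\theta=\pm\delta/2$, so that the root's initial output does not depend on $\theta$. Choose $\theta$ so that this output lies in the on set or the off set.

We have $|\hat T(u)|\le L|u|+O(1)$ and $\kappa\lambda<1$. By (12), each agent's Lloyd steps preserve a fixed ball in the Perron-weighted norm, and contract it when the others are held fixed. Her turn therefore ends within $O(\sqrt\sigma)$ of the fixed point of $\hat T$. Each sweep evaluates the module up to $O(\sqrt\sigma)$. The root's output is thus alternately at least $\delta$ and at most $-\delta$. ∎

## IV. Numerical Examples

For a uniform source, every nonzero entry of $U$ is $\frac12$. So $AU$ is tridiagonal with entries $\frac14,\frac12,\frac14$, and $\lambda=\cos^2(\pi/2M)$. For $\kappa=\sec^2\varphi$, substitution shows that the $k$th entry of $(\kappa-1)(I-\kappa L)^{-1}L\mathbf 1$ is
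$$\frac{\cos\varphi\,\cos((2k-M-1)\varphi)}{\cos M\varphi}-1.$$
Hence $\kappa_*=\sec^2\varphi$, where $\varphi\in(0,\pi/2M)$ solves $2\cos M\varphi=\cos\varphi$ for odd $M$ and $2\cos M\varphi=\cos^2\varphi$ for even $M$.

| $M$ | $\beta_C$ | $\beta_L$ | $\beta_E$ |
|---|---|---|---|
| 2 | 0.2247 | 0.5000 | 0.4142 |
| 3 | 0.0690 | 0.1429 | 0.1547 |
| 4 | 0.0382 | 0.0779 | 0.0824 |
| large | $\sim\pi^2/(18M^2)$ | $\sim\pi^2/(9M^2)$ | $\sim\pi^2/(8M^2)$ |

For two words, three agents already attain the existence threshold.

**Proposition 1.** *Let $M=2$ and $P_{21}=P_{32}=P_{13}=\epsilon$, with no other links. Let the three sources be uniform on*
$$\tfrac1{12}[3,7],\qquad\tfrac1{12}[4+5\epsilon,\,8+5\epsilon],\qquad\tfrac1{12}[3,\,11+8\epsilon].$$
*Fix $\epsilon/\sigma$ and let $\sigma$ be small. A Nash equilibrium exists if $\epsilon/\sigma<3\sqrt{2\pi}(\sqrt2-1)\approx3.11$, and none exists if the inequality is reversed. The distributed Lloyd-Max algorithm converges from the isolated optima if $\epsilon/\sigma<\frac32\sqrt{2\pi}\approx3.76$.*

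*Proof.* The largest load is $\beta_3=f(0)\epsilon/(3\sigma)+O(\sigma)$. Theorems 1 and 3 give the positive claims.

In units of $\epsilon/12$, the vectors $\sigma g$ are $(\frac12,\frac52)$, $(-\frac12,-\frac12)$, and $(1,-1)$. Here $u^\flat=g+(Ag)\mathbf 1$. In units of $\frac1{12}$, the rest boundaries are therefore $5+3\epsilon$, $6+4\epsilon$, and $7+4\epsilon$. These equal, respectively, the lower rest word of agent 3, the upper rest word of agent 1, and the upper rest word of agent 2.

The limit game is thus a ring of three repeaters. Above the threshold, Lemma 4(b) makes the displacement of agent 3 nonzero. By Lemma 4(a), it returns around the ring with the opposite sign. So the limit game has no equilibrium, and Corollary 1 with compactness finishes the proof. ∎

At $\epsilon/\sigma=3.5$, for instance, the algorithm converges although no Nash equilibrium exists. Our last example shows that Assumption 2 cannot be dropped from Theorems 1 and 2.

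**Proposition 2.** *For every $\beta>0$ there are $\Lambda,c>0$ such that, for small $\sigma$, some two-agent game with uniform sources and $M=2$ satisfies Assumption 1, has loads at most $\beta$, and has no $c$-equilibrium.*

*Proof.* Take supports $\frac1{12}[4,8]$ and $\frac1{12}[3,11]$, the latter shifted by $O(\sigma)$. Let $P_{21}=3\omega\sigma$ and $P_{12}=24W\sigma/\omega$, where $W$ is large and $\omega$ is then chosen small. The only contested word is the upper word of agent 1. It has weight $\omega$ and position $z=x+d$, where $x$ is its displacement from rest and the shift lets us choose $d$.

Lemma 1 still applies, and the proof of Lemma 2 applies to agent 2. For agent 1, the term $P_{21}\Pi_{21}$ in (7) is no longer negligible. If her upper word is translated downward and repeated to her, she incurs an extra squared error of $1/36$. Her rescaled loss thus gains the term
$$\frac{P_{12}P_{21}}{72\sigma^2}F(v_2-z)=WF(-s),\qquad s=z-v_2.$$
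By compactness, with $R$ large, it suffices to show that the resulting limit game has no equilibrium in $\frac12B$.

Minimizing (3) over the other variables of agent 1 gives $v_1=2x/3$ and the value $x^2/3$. The bias of her upper word is then $r=v_1/2-x=-2x/3$. She chooses $s$ to minimize
$$(s-d')^2/3+WF(-s),\qquad d'=d-v_2. \tag{14}$$
In particular, $2x/3=Wf(s)$. By (5), the first-order conditions for agent 2 are
$$2t=v_2-\omega G(s),\qquad(v_2-t)(1+\omega f(s))=-\omega f(s)(s+r).$$
Hence $v_2=\omega\,\Xi(s)+O(\omega^2)$, where $\Xi(s)=2Wf(s)^2-2sf(s)-G(s)$.

The second derivative of (14) is $\frac23+Wsf(s)$. It is negative on one interval, which increases to $(-\infty,0)$ as $W\to\infty$. The minimizers avoid that interval and are nondecreasing in $d'$. So at some $d'=d_0$ there are exactly two minimizers $s_-<s_+$, one on each side of it.

Write $[\phi]=\phi(s_+)-\phi(s_-)$. Equality of the two minimum values gives $W[f^2]=\frac43[F]$. As $W\to\infty$, we have $s_-\to-\infty$ and $\liminf s_+\ge0$, so
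$$[\Xi]=\tfrac53[F]-2[sf]\ge\tfrac56-2f(1)-o(1)>0.$$
Fix such a $W$ and set $d=d_0+\omega(\Xi(s_+)+\Xi(s_-))/2$.

In an equilibrium, $d'=d_0+O(\omega)$, so $s$ is near $s_+$ or $s_-$. If it is near $s_+$, then $d'<d_0$, which forces $s\le s_-$. If it is near $s_-$, then $d'>d_0$, which forces $s\ge s_+$. Both cases are contradictory. ∎

## V. Conclusion

Under weak communication and small Gaussian noise, vocabularies can reach equilibrium, and Lloyd-Max dynamics can settle, without acyclicity, log-concave mixtures, or separation of words from boundaries. What limits them is the load of contested words. The tolerable load is determined by the Lloyd Jacobian of each agent in isolation, and none of the three thresholds can be raised for any log-concave shape of bounded support.

We have not treated loads exactly at a threshold, other noise laws, or communication frequencies much larger than $\sigma$. Proposition 2 also shows that two-way contested links need a second parameter, measuring how much an agent cares about hearing her own words repeated. Finding the exact existence region in both parameters remains open.
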